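\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}

\newcommand{\vect}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\LL}{\vect{L}}
\newcommand{\DD}{\vect{D}}
\newcommand{\one}{\vect{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Nout}[1]{\mathcal{N}_{\mathrm{out}}^{#1}}
\newcommand{\Nplus}[1]{\mathcal{N}_{\mathrm{out}+#1}^{#1}}

\title{\LARGE \bf A short proof of the privacy condition for continuous-time average consensus with deterministic additive obfuscation signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Rezazadeh and Kia on continuous-time average consensus over strongly connected and weight-balanced digraphs. The agents add locally chosen admissible obfuscation signals to their dynamics and their messages, and a passive eavesdropper knows the weighted graph and the parameters of the admissibility conditions. The theorem says that the eavesdropper can identify an agent's initial value if and only if it hears that agent and every agent that it listens to. In this setting we provide (a) one explicit transformation of executions that proves necessity for internal and external eavesdroppers together, with no graph decomposition and no stability analysis; (b) a complete proof of the theorem from this transformation and the original authors' observer; (c) as a by-product, the exact set of initial vectors compatible with what the eavesdropper knows, provided it hears at least one agent. A four-agent example illustrates the construction.
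\end{abstract}

\section{Introduction}
When households, banks or hospitals take part in a distributed computation, they want its result without giving away their own data. Average consensus is a basic test of whether this is possible. Each agent holds a reference value, and all agents must approach the mean of these values by talking to their neighbors. The Laplacian algorithm~\cite{OM} achieves this, but each agent's first message is its reference value.

Rezazadeh and Kia~\cite{RK} studied the remedy of adding deterministic signals to the dynamics and to the messages, subject to conditions that keep the limit of the algorithm intact. Their main result~\cite[Theorem~4.1]{RK} concerns strongly connected and weight-balanced digraphs and a passive eavesdropper that knows the graph and those conditions, including their parameters. Such an eavesdropper can recover the reference value of an agent exactly when it has all the signals entering and leaving that agent. This paper shows that both directions follow in a few lines from one identity.

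\emph{Literature review}: Differentially private consensus gives up convergence to the exact average~\cite{NTC}. In discrete time, Manitara and Hadjicostis~\cite{MH} and Mo and Murray~\cite{MM} retain the exact average by using zero-sum perturbations, and they relate privacy to whether the eavesdropper's neighborhood covers that of its target. Mo and Murray also describe which linear combinations of the initial values are disclosed in their stochastic model. Altafini~\cite{Alt} uses the absence of covering neighborhoods as a sufficient condition for privacy under continuous-time output masks.

The only proof of the theorem known to us is the one in~\cite{RK}, and most of its work lies in necessity. The graph is cut into islands around the eavesdropper, the agents of an island are sorted into three classes, and the Laplacian is split into a $5\times5$ block matrix. An alternative execution is built from the inverse and the exponential of a diagonal block, which is first shown to be stable. Convergence of this execution is deduced from a characterization of admissible signals that rests on input-to-state stability. The external eavesdropper is treated in a separate corollary.

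Two earlier constructions are close to ours. The corollary just mentioned~\cite[Corollary~4.1]{RK} displaces the initial state along a column of the Laplacian, with corrections whose decay rates depend on the agent. Esteki and Kia~\cite[Lemma~3.1]{EK} use the same direction against an internal eavesdropper, altering one unheard message by a geometric sequence. Their result is for a different algorithm, which runs in discrete time and has an auxiliary state. Indistinguishable executions have also been constructed for edge-based perturbations~\cite{XL} and for masked dynamic consensus~\cite{ML}. These are different algorithms too, and the results on them do not give the theorem of~\cite{RK}.

\emph{Statement of contributions}: Let $\vect{x}$ be the states, $\vect{y}$ the messages and $\LL$ the Laplacian. The algorithm says that $\dot{\vect{x}}+\LL\vect{y}$ is a fixed combination of the obfuscation signals. Rezazadeh and Kia integrate a row of this identity to obtain their observer, and we keep that argument for sufficiency. Our contribution is to obtain necessity from a column of the same identity. If $\vect{e}_k$ is the $k$th coordinate vector and $c$ is a constant, the substitution
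\[
\vect{x}\mapsto\vect{x}+c\,\ee^{-t}\LL\vect{e}_k,\qquad
\vect{y}\mapsto\vect{y}+c\,\ee^{-t}\vect{e}_k
\]
leaves $\dot{\vect{x}}+\LL\vect{y}$ unchanged at every instant. The new execution therefore inherits admissibility and convergence from the old one. There is no differential equation to solve, and no need for islands, block matrices or stability estimates. The same formula serves for both types of eavesdropper.

The whole proof consists of Lemmas~\ref{lem:shift} and~\ref{lem:obs} and the paragraph following Theorem~\ref{thm:main}. It uses no result of~\cite{RK}. Afterwards we determine everything that the same eavesdropper learns about the initial vector when it hears at least one agent, and we recover the privacy guarantees of~\cite{RK} against less informed eavesdroppers.

\section{Preliminaries}
Superscripts label agents, and boldface letters collect the agents' variables, as in $\vect{x}=[x^1,\dots,x^N]^\top$. The vector of ones is $\one$. The measurable essentially bounded functions from $[0,\infty)$ to $\real^N$ form the set $\mathcal{L}^\infty_N$. Solutions of differential equations are locally absolutely continuous and satisfy the equations almost everywhere.

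\emph{Graph theory}: We follow the conventions of~\cite{RK}. A weighted digraph on $\VV=\{1,\dots,N\}$, $N\geq3$, has adjacency matrix $\vect{A}=[a_{ij}]$ with $a_{ij}\geq0$, where $a_{ij}>0$ means that agent $i$ receives the messages of agent $j$. In that case $j$ is an \emph{out-neighbor} of $i$. The out-neighbors of $i$ form the set $\Nout{i}$, and $\Nplus{i}=\Nout{i}\cup\{i\}$. The Laplacian is $\LL=[\ell_{ij}]=\DD-\vect{A}$, where $\DD$ is the diagonal matrix of the row sums of $\vect{A}$. Thus $\LL\one=\vect{0}$.

Throughout the paper the digraph is weight-balanced, meaning that $\one^\top\LL=\vect{0}$, and strongly connected. Strong connectivity gives $\ell_{ii}=\sum_{j\neq i}a_{ij}>0$, so
\begin{equation}\label{eq:support}
\ell_{ik}\neq0\quad\Longleftrightarrow\quad k\in\Nplus{i}.
\end{equation}

\section{Problem formulation}
Agent $i$ has a reference value $r^i\in\real$, and $\bar r=\frac1N\sum_j r^j$. Given obfuscation signals $\vect{f},\vect{g}\in\mathcal{L}^\infty_N$, agent $i$ updates its state $x^i$ and transmits $y^i$ according to
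\begin{equation}\label{eq:alg}
\begin{aligned}
\dot x^i&=-\sum\nolimits_{j=1}^N a_{ij}(x^i-y^j)+f^i,\qquad x^i(0)=r^i,\\
y^i&=x^i+g^i.
\end{aligned}
\end{equation}
We call the resulting pair $(\vect{x},\vect{y})$ an \emph{execution}. Substituting $\vect{x}=\vect{y}-\vect{g}$ in the right-hand side of $\dot{\vect{x}}=-\DD\vect{x}+\vect{A}\vect{y}+\vect{f}$ shows that~\eqref{eq:alg} is equivalent to
\begin{equation}\label{eq:id}
\dot{\vect{x}}+\LL\vect{y}=\vect{f}+\DD\vect{g},\qquad
\vect{y}-\vect{x}=\vect{g},\qquad \vect{x}(0)=\vect{r}.
\end{equation}

\begin{defn}[Admissible execution]\label{def:adm}
Let $\alpha\in\real$, and let $\vect{\beta}\in\real^N$ satisfy $\one^\top\vect{\beta}=0$. An execution is \emph{admissible} with parameters $(\alpha,\vect{\beta})$ if, as $t\to\infty$,
\begin{subequations}\label{eq:adm}
\begin{align}
\int_0^t\big(\vect{f}(\tau)+\DD\vect{g}(\tau)\big)\dd\tau&\to\vect{\beta},\label{eq:adm-a}\\
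\int_0^t\ee^{-(t-\tau)}\vect{g}(\tau)\dd\tau&\to\alpha\one,\label{eq:adm-b}\\
\vect{x}(t)&\to\bar r\one.\label{eq:adm-c}
\end{align}
\end{subequations}
\end{defn}

These are the executions generated by the \emph{locally chosen admissible signals} of~\cite[Remark~3.1]{RK}. Each agent can meet~\eqref{eq:adm-a} and~\eqref{eq:adm-b} by itself once the parameters are fixed. Condition~\eqref{eq:adm-c} is what the word admissible means in~\cite{RK}, so it is among the hypotheses of their theorem. It is in fact redundant, by the following part of~\cite[Theorem~3.2]{RK}. We never use this lemma, but we prove it in the appendix for completeness.

\begin{lem}[Convergence is automatic]\label{lem:conv}
If an execution satisfies~\eqref{eq:adm-a} and~\eqref{eq:adm-b} with $\one^\top\vect{\beta}=0$, then it satisfies~\eqref{eq:adm-c}.
\end{lem}

An eavesdropper records the signals $y^j(t)$, $t\geq0$, of the agents $j$ in a set $\OO\subseteq\VV$, and does not interfere with the algorithm. For an \emph{external} eavesdropper, $\OO$ is arbitrary. The \emph{internal} eavesdropper is agent $1$. It has $\OO=\Nplus{1}$ and also records $x^1$, so by~\eqref{eq:alg} it knows $f^1$ and $g^1$ as well.

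\begin{defn}[Knowledge sets {\cite{RK}}]\label{def:know}
The knowledge set of an eavesdropper contains its recorded signals, the weighted digraph, the form of conditions~\eqref{eq:adm}, and the following parameters.
\begin{itemize}
\item Case 1: both $\alpha$ and $\vect{\beta}$, for either type of eavesdropper.
\item Case 2: only $\alpha$ for agent $1$, and neither parameter for an external eavesdropper.
\item Case 3: only $\vect{\beta}$, for an external eavesdropper.
\end{itemize}
\end{defn}

\begin{defn}[Reconstruction and privacy]\label{def:priv}
An eavesdropper can \emph{reconstruct} a quantity if that quantity is a function of its knowledge set on the class of admissible executions. The value $r^i$ is \emph{private} if, for every admissible execution and every $s\in\real$, some admissible execution has the same knowledge set and gives agent $i$ the reference value $s$.
\end{defn}

A private value cannot be reconstructed, or even confined to a proper subset of $\real$. In particular it is protected in the sense of~\cite[Definition~2]{RK}, which asks for indistinguishable values arbitrarily far from the true one.

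\section{Privacy preservation evaluation}
We first prove the main theorem, which concerns Case 1, and then turn to the smaller knowledge sets.

\subsection{Case 1 knowledge set}
The first lemma changes the reference values while altering only one message.

\begin{lem}[Indistinguishable executions]\label{lem:shift}
Let $(\vect{x},\vect{y})$ be an admissible execution, $k\in\VV$ and $c\in\real$. Then
\begin{equation}\label{eq:shift}
\vect{x}'=\vect{x}+c\,\ee^{-t}\LL\vect{e}_k,\qquad
\vect{y}'=\vect{y}+c\,\ee^{-t}\vect{e}_k
\end{equation}
is an admissible execution with the same parameters and with reference vector $\vect{r}'=\vect{r}+c\,\LL\vect{e}_k$.
\end{lem}
\begin{IEEEproof}
Differentiation gives $\dot{\vect{x}}'+\LL\vect{y}'=\dot{\vect{x}}+\LL\vect{y}$. Hence $(\vect{x}',\vect{y}')$ satisfies~\eqref{eq:id} with $\vect{r}'$ and the signals
\[
\vect{g}'=\vect{y}'-\vect{x}',\qquad \vect{f}'=\vect{f}-\DD(\vect{g}'-\vect{g}).
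\]
These differ from $\vect{g}$ and $\vect{f}$ by constant vectors times $\ee^{-t}$, so they lie in $\mathcal{L}^\infty_N$. Condition~\eqref{eq:adm-a} persists because $\vect{f}'+\DD\vect{g}'=\vect{f}+\DD\vect{g}$. Condition~\eqref{eq:adm-b} persists because $\int_0^t\ee^{-(t-\tau)}\ee^{-\tau}\dd\tau=t\,\ee^{-t}\to0$. Condition~\eqref{eq:adm-c} persists because $\vect{x}'-\vect{x}\to\vect{0}$ and $\one^\top\LL=\vect{0}$ gives $\bar r'=\bar r$.
\end{IEEEproof}

The second lemma is the external observer of~\cite[Lemma~4.2]{RK}, with essentially its original proof. Agent $1$ can run this observer too, so we need no other.

\begin{lem}[Observer]\label{lem:obs}
In an admissible execution, for any $i\in\VV$, the system
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot\zeta&=\sum\nolimits_{j=1}^N a_{ij}(y^i-y^j),&\quad\zeta(0)&=-\alpha-\beta^i,\\
\dot\eta&=-\eta+y^i,&\eta(0)&=0,
\end{aligned}
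\end{equation}
satisfies $\zeta(t)+\eta(t)\to r^i$ as $t\to\infty$.
\end{lem}
\begin{IEEEproof}
Row $i$ of~\eqref{eq:id} reads $\dot x^i+\dot\zeta=(\vect{f}+\DD\vect{g})^i$. By~\eqref{eq:adm-a}, $x^i+\zeta\to r^i-\alpha$, so $\zeta\to r^i-\alpha-\bar r$. Also,
\begin{equation}\label{eq:eta}
\eta(t)=\int_0^t\ee^{-\tau}x^i(t-\tau)\dd\tau+\int_0^t\ee^{-(t-\tau)}g^i(\tau)\dd\tau\to\bar r+\alpha.
\end{equation}
Here the first integral tends to $\bar r$ by~\eqref{eq:adm-c} and dominated convergence, and the second tends to $\alpha$ by~\eqref{eq:adm-b}.
\end{IEEEproof}

\begin{thm}[Privacy under the Case 1 knowledge set; {\cite[Theorem~4.1]{RK}}]\label{thm:main}
Consider the admissible executions of~\eqref{eq:alg} over a strongly connected and weight-balanced digraph, and let the eavesdroppers have the Case 1 knowledge set.
\begin{itemize}
\item[(a)] Agent $1$ can reconstruct $r^i$, $i\neq1$, if and only if $i\in\Nout{1}$ and $\Nout{i}\subseteq\Nplus{1}$.
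\item[(b)] An external eavesdropper can reconstruct $r^i$ if and only if it records $y^j$ for every $j\in\Nplus{i}$.
\end{itemize}
In either case, $r^i$ is private when the condition fails.
\end{thm}
\begin{IEEEproof}
Both conditions say that $\Nplus{i}\subseteq\OO$. If this holds, the eavesdropper has all the data used by~\eqref{eq:obs} and obtains $r^i$ from Lemma~\ref{lem:obs}. If it fails, choose $k\in\Nplus{i}\setminus\OO$ and apply Lemma~\ref{lem:shift}. The parameters stay the same, and the only message that changes is $y^k$, which is not recorded. In~(a) the state $x^1$ also stays the same, because $k\notin\Nplus{1}$ gives $\ell_{1k}=0$. So the knowledge set is unchanged. The new reference value of agent $i$ is $r^i+c\,\ell_{ik}$, and since $\ell_{ik}\neq0$ by~\eqref{eq:support}, it takes every real value as $c$ varies.
\end{IEEEproof}

This completes the proof of the main theorem. The rest of the section records other consequences of~\eqref{eq:id}.

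\begin{rem}[Interrupted interception]
{\rm Let $\psi$ be a bounded measurable function with bounded support. One may replace~\eqref{eq:shift} by
\[
\vect{x}'=\vect{x}+\Big(\int_t^\infty\psi(\tau)\dd\tau\Big)\LL\vect{e}_k,\qquad
\vect{y}'=\vect{y}+\psi(t)\,\vect{e}_k.
\]
Again $\dot{\vect{x}}+\LL\vect{y}$ and $\bar r$ are unchanged, and now the two executions coincide after a finite time. The new one is therefore admissible with the same parameters. Suppose an external eavesdropper misses one signal $y^k$, $k\in\Nplus{i}$, on a fixed set of times of positive measure. Taking $\psi$ supported in that set, with arbitrary integral, shows that $r^i$ is already private.}
\end{rem}

The transformations~\eqref{eq:shift} account for all of the eavesdropper's uncertainty about $\vect{r}$. The next result is a deterministic counterpart of the description of disclosed combinations in~\cite{MM}.

\begin{prop}[What the eavesdropper learns]\label{prop:all}
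In the setting of Theorem~\ref{thm:main}, assume $\OO\neq\emptyset$ and let $\mathcal{S}=\operatorname{span}\{\LL\vect{e}_k:k\notin\OO\}$. The admissible executions that share the knowledge set of a given one have reference vectors filling exactly $\vect{r}+\mathcal{S}$. Consequently, $\vect{w}^\top\vect{r}$ can be reconstructed if and only if $\vect{w}^\top\LL\vect{e}_k=0$ for all $k\notin\OO$.
\end{prop}
\begin{IEEEproof}
Applying Lemma~\ref{lem:shift} once for each $k\notin\OO$ reaches any point of $\vect{r}+\mathcal{S}$ without changing the knowledge set. Conversely, let $\vect{w}\perp\mathcal{S}$. Integrating~\eqref{eq:id} gives
\[
\vect{w}^\top\vect{r}=\vect{w}^\top(\bar r\one-\vect{\beta})+\lim_{t\to\infty}\int_0^t\vect{w}^\top\LL\vect{y}(\tau)\dd\tau.
\]
The integrand involves only recorded signals, and~\eqref{eq:eta} gives $\bar r$ from any one of them. Thus every compatible $\vect{r}'$ satisfies $\vect{w}^\top(\vect{r}'-\vect{r})=0$ for all $\vect{w}\perp\mathcal{S}$, that is, $\vect{r}'-\vect{r}\in\mathcal{S}$.
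\end{IEEEproof}

For example, delete agent $1$, and let $\mathcal{W}$ be the set of agents in one weakly connected component whose values are private from agent $1$. For $k\notin\OO$, the agents $j$ with $\ell_{jk}\neq0$ differ from agent $1$, have private values, and lie in a single component. So either all of them belong to $\mathcal{W}$ or none does, and $\sum_{j\in\mathcal{W}}\ell_{jk}=0$ in both cases. Hence agent $1$ can reconstruct $\sum_{j\in\mathcal{W}}r^j$, which is the quantity disclosed in~\cite[Proposition~4.1]{RK}.

\subsection{Case 2 and Case 3 knowledge sets}
When a parameter is unknown, the states can be moved without changing any message. The following result, and the constant shift used for its second part, are due to~\cite[Theorems~4.2 and~4.3]{RK}.

\begin{prop}[Privacy through an unknown parameter]\label{prop:param}
Consider the admissible executions of~\eqref{eq:alg} over a strongly connected and weight-balanced digraph with $N\geq3$. In Case 2, every $r^i$ with $i\neq1$ is private from agent $1$. In Cases 2 and 3, every $r^i$ is private from an external eavesdropper.
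\end{prop}
\begin{IEEEproof}
Keep $\vect{y}'=\vect{y}$, and read $\vect{f}'$ and $\vect{g}'$ off~\eqref{eq:id}. For the first claim, choose $j\notin\{1,i\}$ and put $\vect{x}'=\vect{x}+\ee^{-t}\vect{v}$ with $\vect{v}=c(\vect{e}_i-\vect{e}_j)$. Both $\vect{g}$ and $\vect{f}+\DD\vect{g}$ change by $-\ee^{-t}\vect{v}$, while $x^1$ and $\bar r$ are unchanged. This execution is admissible with parameters $(\alpha,\vect{\beta}-\vect{v})$. For the second claim, put $\vect{x}'=\vect{x}+c\one$. Then $\vect{g}'=\vect{g}-c\one$, $\bar r'=\bar r+c$, and $\vect{f}+\DD\vect{g}$ is unchanged. This execution is admissible with parameters $(\alpha-c,\vect{\beta})$. In both constructions the knowledge set is unchanged and $r^i$ becomes $r^i+c$, with $c$ arbitrary.
\end{IEEEproof}

\section{Performance demonstration}
The construction can be checked by hand on the strongly connected and weight-balanced digraph with
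\[
\LL=\begin{bmatrix}3&-2&0&-1\\0&2&-2&0\\-2&0&2&0\\-1&0&0&1\end{bmatrix}.
\]
Let agent $1$ have the Case 1 knowledge set, so that $\OO=\{1,2,4\}$. Since $\Nplus{4}=\{1,4\}$, the observer~\eqref{eq:obs} gives it $r^4$. The only unheard agent is $k=3$. Starting from any admissible execution, Lemma~\ref{lem:shift} prescribes
\begin{align*}
\vect{x}'-\vect{x}&=c\,\ee^{-t}\,[\,0,\,-2,\,2,\,0\,]^\top,\\
\vect{y}'-\vect{y}&=c\,\ee^{-t}\,[\,0,\,0,\,1,\,0\,]^\top,\\
\vect{g}'-\vect{g}&=c\,\ee^{-t}\,[\,0,\,2,\,-1,\,0\,]^\top,\\
\vect{f}'-\vect{f}&=c\,\ee^{-t}\,[\,0,\,-4,\,2,\,0\,]^\top.
\end{align*}
In units of $c\,\ee^{-t}$, the changes in the two sides of the state equation in~\eqref{eq:alg} are $2=-2(-2-1)-4$ for agent $2$ and $-2=-2(2-0)+2$ for agent $3$. Nothing changes for agents $1$ and $4$. By Proposition~\ref{prop:all}, agent $1$ knows $r^1$, $r^4$ and $r^2+r^3$, and every vector with these three values is compatible with its observations.

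\section{Conclusions}
We proved the privacy theorem of Rezazadeh and Kia, under its original hypotheses, from the identity $\dot{\vect{x}}+\LL\vect{y}=\vect{f}+\DD\vect{g}$. If the eavesdropper hears every agent in the support of row $i$ of the Laplacian, integrating that row reveals $r^i$. If it misses an agent $k$ in that support, moving the state along column $k$ changes $r^i$ arbitrarily and changes nothing that the eavesdropper knows. When at least one agent is heard, the columns of the unheard agents span all that remains unknown about the reference vector.

\section{Appendix}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:conv}]
Let $\vect{p}(t)$ be the integral in~\eqref{eq:adm-a} minus $\vect{\beta}$, and let $\vect{q}(t)$ be the integral in~\eqref{eq:adm-b}. Then $\vect{p}\to\vect{0}$, $\vect{q}\to\alpha\one$ and $\dot{\vect{q}}=\vect{g}-\vect{q}$. Put
\[
\vect{\xi}=\vect{x}-\bar r\one+\LL\vect{q}-\vect{p},\qquad
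\vect{u}=\LL(\LL\vect{q}-\vect{q}-\vect{p}).
\]
By~\eqref{eq:id}, $\dot{\vect{\xi}}=-\LL(\vect{x}+\vect{q})=-\LL\vect{\xi}+\vect{u}$. The input $\vect{u}$ is continuous and tends to $\vect{0}$. Both $\vect{u}(t)$ and $\vect{\xi}(0)=\vect{r}-\bar r\one+\vect{\beta}$ lie in the subspace $\one^\perp$, which is invariant under $\LL$. Weight balance and strong connectivity give a $\lambda>0$ such that, for all $\vect{v}\in\one^\perp$,
\[
\vect{v}^\top\LL\vect{v}=\tfrac12\sum\nolimits_{i,j}a_{ij}(v^i-v^j)^2\geq\lambda\|\vect{v}\|^2.
\]
Hence $\|\ee^{-\LL t}\vect{v}\|\leq\ee^{-\lambda t}\|\vect{v}\|$ on $\one^\perp$, and
\[
\|\vect{\xi}(t)\|\leq\ee^{-\lambda t}\|\vect{\xi}(0)\|+\int_0^t\ee^{-\lambda\tau}\|\vect{u}(t-\tau)\|\dd\tau\to0
\]
by dominated convergence. Therefore $\vect{x}-\bar r\one=\vect{\xi}-\LL\vect{q}+\vect{p}\to\vect{0}$.
\end{IEEEproof}

\begin{thebibliography}{9}
\bibitem{OM} R. Olfati-Saber and R. M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Transactions on Automatic Control}, vol.~49, no.~9, pp.~1520--1533, 2004.

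\bibitem{RK} N. Rezazadeh and S. S. Kia, ``Privacy preservation in continuous-time average consensus algorithm via deterministic additive obfuscation signals,'' arXiv:1904.05286, first posted 2019. Statement numbers refer to the version with this title.

\bibitem{NTC} E. Nozari, P. Tallapragada, and J. Cort\'es, ``Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design,'' \emph{Automatica}, vol.~81, pp.~221--231, 2017.

\bibitem{MH} N. E. Manitara and C. N. Hadjicostis, ``Privacy-preserving asymptotic average consensus,'' in \emph{European Control Conference}, pp.~760--765, 2013.

\bibitem{MM} Y. Mo and R. M. Murray, ``Privacy preserving average consensus,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~2, pp.~753--765, 2017.

\bibitem{Alt} C. Altafini, ``A system-theoretic framework for privacy preservation in continuous-time multiagent dynamics,'' \emph{Automatica}, vol.~122, art.~109253, 2020.

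\bibitem{EK} A.-S. Esteki and S. S. Kia, ``Deterministic privacy preservation in static average consensus problem,'' arXiv:2012.04213, 2020.

\bibitem{XL} Y. Xiong and Z. Li, ``Privacy-preserved average consensus algorithms with edge-based additive perturbations,'' arXiv:2109.02192, 2021.

\bibitem{ML} M. Maithripala and Z. Lin, ``Privacy-preserving dynamic average consensus by masking reference signals,'' arXiv:2602.05803, 2026.
\end{thebibliography}

\end{document}
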